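# Regression medians are hard even with an NP oracle: the deepest regression has approximation threshold 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo (2020) computes the median induced by projection regression depth heuristically and compares it with the deepest regression of Rousseeuw and Hubert. This article shows that, when the number $p$ of parameters is part of the input, both medians are hard for $\Sigma_2^p$, the second level of the polynomial hierarchy.

For the deepest regression we determine the exact approximation threshold. Consider samples of size $n$ with a full-rank design in which no fit has more than $p$ zero residuals. Call $(n+p)/2$ minus the depth of a fit its deficit. A randomized algorithm with an NP oracle finds, in expected polynomial time, a fit whose deficit is at most $3$ times the minimum. Every constant factor below $3$ is $\Sigma_2^p$-hard. For every small fixed $\varepsilon>0$, it is also $\Sigma_2^p$-hard to decide whether the maximal depth is at least $(1/3-\varepsilon)n$ or at most $\varepsilon n$.

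For projection regression depth on unrestricted samples, approximating the smallest unfitness within any constant factor is $\Sigma_2^p$-hard.

**Running title:** Complexity of regression medians.

## 1 Introduction

Zuo (2020) (Z20) treats the computation of projection regression depth (PRD) and of its induced median. Its benchmark is the deepest regression of Rousseeuw and Hubert (1999) (RH99). Each median involves two nested searches. The inner search runs over directions and gives the depth of a fit. The outer search runs over fits, and Z20 handles it heuristically.

For fixed $p$, the deepest regression can be found in polynomial time (Langerman and Steiger (2003), van Kreveld et al. (2008)). For variable $p$, Amenta, Bern, Eppstein and Teng (2000) (ABET00) proved that testing the depth of a given fit is coNP-complete. They left open the complexity of finding deep fits.

Is the inner search the only obstacle? Suppose that we have an NP oracle, that is, an ideal integer programming solver. The regression depth of a given fit then becomes easy to compute. So do the least median and least trimmed squares estimators, which are NP-hard (Bernholt (2006)). So does the maximal halfspace depth of a point set, since Helly's theorem gives a short certificate that a depth region is empty.

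The two regression medians remain hard. This article makes three contributions.

1. Deciding whether some fit reaches a given regression depth is $\Sigma_2^p$-complete. Approximating the maximal depth within any constant factor is $\Sigma_2^p$-hard.
2. For samples in general position, the oracle does give a factor $3$ for the depth deficit. No smaller constant is possible unless the polynomial hierarchy collapses.
3. Approximating the smallest unfitness for PRD within any constant factor is $\Sigma_2^p$-hard.

To our knowledge, no second-level hardness was known for either median. The depth of a given fit is a minimum disagreement problem for halfspaces, whose inapproximability is due to Feldman et al. (2009) and Guruswami and Raghavendra (2009). Those results concern problems that an NP oracle solves exactly. The closest second-level analogue we know is the covering radius of a linear code. It is $\Pi_2^p$-hard to approximate within some constant, and its factor $2$ version lies in AM (Guruswami, Micciancio and Regev (2005)).

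Section 2 gives definitions and two elementary lemmas. Section 3 treats the deepest regression, and Section 4 the PRD median. Section 5 contains concluding comments.

We work with the linear model
$$y_i=\mathbf w_i'\beta+e_i,\qquad \mathbf w_i=(1,\mathbf x_i')'\in\mathbb R^p,\qquad i=1,\dots,n.$$
The data are rational and written in binary. The design matrix $W$ has rank $p$, and $r(\beta)=y-W\beta$ is the residual vector.

## 2 Regression depths and their induced medians

For vectors $r,u$ indexed by a finite set $I$, put
$$D(r,u)=\#\{i:r_iu_i\le0\},\qquad d(r,u)=\frac{D(r,u)}{|I|},\qquad \langle r,u\rangle=\frac1{|I|}\sum_i r_iu_i .$$
We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Signs are taken entrywise, with $\operatorname{sgn}0=0$. Checking each index gives
$$d(r,u)\le d(r,f)+d(f,u),\qquad d(r,u)\ge\tfrac12\big(1-\langle\operatorname{sgn}r,\operatorname{sgn}u\rangle\big).\tag{1}$$
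A vector on $I$ is also regarded as a vector on $I\times J$ that ignores the second index.

The *regression depth* of RH99 is
$$\mathrm{RD}(\beta)=\min_v D\big(r(\beta),Wv\big).\tag{2}$$
The minimum is attained with $Wv$ *zero-free*, that is, with no zero entry, because we may add a small multiple of the intercept column. A *deepest regression* is a maximizer of RD, and $\mathrm{RD}^*$ denotes the maximum.

An *elemental fit* interpolates $p$ observations with independent design vectors. Some elemental fit is deepest. Indeed, when $\beta$ moves to a vertex of its closed cell in the arrangement of the hyperplanes $r_i=0$, each residual keeps its sign or vanishes, so the depth does not fall.

A sample is in *general position* if no fit has more than $p$ zero residuals. This holds almost surely when the responses have a joint density given the design. Taking $Wv=\pm\mathbf 1$ in (2) then shows that the *deficit*
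$$\Delta(\beta)=\frac{n+p}2-\mathrm{RD}(\beta)$$
is nonnegative.

The *unfitness* used in Z20 goes back to Maronna and Yohai (1993). It is
$$\mathrm{UF}(\beta)=\sup_{|v|=1}\Big|\operatorname{Med}_{\mathbf w_i'v\ne0}\frac{r_i(\beta)}{\mathbf w_i'v}\Big|\Big/\mathrm{MAD}(y).\tag{3}$$
The PRD median minimizes UF, or equivalently maximizes $\mathrm{PRD}=1/(1+\mathrm{UF})$.

Our reductions start from the following problem. Given a 3-CNF formula $\psi(x,\xi)$, call $x$ *refuted* if $\psi(x,\xi)$ is true for some $\xi$. Deciding whether some $x$ is unrefuted is $\Sigma_2^p$-complete (Stockmeyer (1976)). If a randomized polynomial-time algorithm with an NP oracle solves a $\Sigma_2^p$-hard problem, the polynomial hierarchy collapses, by the relativized theorem of Karp and Lipton (1980).

**Lemma 2.1.** Given a rational matrix $A$, one can compute in polynomial time a rational $\kappa>0$ such that every row submatrix $A_S$ and every $x$ satisfy
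$$\kappa\,\operatorname{dist}(x,\ker A_S)\le\|A_Sx\|,$$
with distance taken in the maximum norm.

**Proof:** Choose a largest nonsingular submatrix of $A_S$. There is a vector $x^\circ$ supported on its columns with $A_Sx^\circ=A_Sx$. Cramer's rule and Hadamard's inequality give $\kappa\|x^\circ\|\le\|A_Sx\|$, with an explicit $\kappa$ of polynomial length that does not depend on $S$. ∎

Call a subspace of $\mathbb R^I$ *$\varepsilon$-spread* if each of its nonzero vectors has at most $\varepsilon|I|$ zero entries. Given a rational basis, Lemma 2.1 yields a $\kappa>0$ such that every vector $u$ in the subspace satisfies
$$|u_i|\ge\kappa\|u\|\quad\text{for all but at most }\varepsilon|I|\text{ indices }i.\tag{4}$$

**Lemma 2.2.** Let $M>1$, and let $c_0,\dots,c_N\ge0$ be not all zero. For $t\in\{M,M^2,\dots,M^Q\}$, let $k(t)$ be the largest index maximizing $c_kt^k$.

(i) For all but at most $N(N+1)$ values of $t$, the largest term is at least $M$ times every other term.

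(ii) The function $k(t)$ is nondecreasing. Every nondecreasing function into $\{0,\dots,N\}$ arises in this way, with $c_k>0$ exactly on its range.

**Proof:** The ratio of two nonzero terms is geometric in $\log_Mt$. The term of higher degree gains a factor of at least $M$ at each step. The ratio therefore lies in $(1/M,M)$ at most twice. This gives (i) and the monotonicity. For the last assertion, choose the coefficients successively so that a prescribed change between $M^s$ and $M^{s+1}$ occurs at $M^{s+1/2}$. ∎

## 3 Computation of the deepest regression

### 3.1 The approximation threshold

Fix rationals $0<\alpha'<\alpha<1/2$. An instance of $\mathrm{GAP}(\alpha,\alpha')$ is a sample in general position with $n\ge p^2$. The task is to distinguish $\mathrm{RD}^*\ge\alpha n$ from $\mathrm{RD}^*\le\alpha'n$.

**Theorem 3.1.**

(i) If $\alpha'>3\alpha-1$, then $\mathrm{GAP}(\alpha,\alpha')$ is $\Sigma_2^p$-hard.

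(ii) If $\alpha'<3\alpha-1$, then it can be solved without error in expected polynomial time with an NP oracle.

(iii) For all $0<\alpha'<\alpha<1/2$, it is coNP-hard.

The reductions are deterministic. Part (ii) is proved in Section 3.2, and the other parts in Section 3.4.

**Corollary 3.1.** The following hold for samples in general position.

(i) Deciding whether $\mathrm{RD}^*$ is at least a given integer is $\Sigma_2^p$-complete.

(ii) For every fixed rational $0<\varepsilon<1/6$, distinguishing $\mathrm{RD}^*\ge(1/3-\varepsilon)n$ from $\mathrm{RD}^*\le\varepsilon n$ is $\Sigma_2^p$-hard.

(iii) Approximating $\min_\beta\Delta(\beta)$ within any constant factor below $3$ is $\Sigma_2^p$-hard.

**Proof:** Part (ii) is a case of Theorem 3.1(i), and it gives the hardness in (i). For membership in $\Sigma_2^p$, guess an elemental fit and quantify over all zero-free sign vectors. Linear programming tests whether such a vector equals some $\operatorname{sgn}Wv$.

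In the two cases of (ii), the smallest deficit is at most $(1/6+\varepsilon)n+p/2$ or at least $(1/2-\varepsilon)n$. Since $p\le\sqrt n$ and $\varepsilon$ is arbitrary, (iii) follows. ∎

**Remarks 3.1**

**(I)** An NP oracle can evaluate any proposed fit. Hence (ii) and (iii) also apply to algorithms that return a fit instead of a depth value.

**(II)** Unless $\Sigma_2^p=\mathrm{NP}$, no mixed integer linear program that can be constructed in polynomial time has $\mathrm{RD}^*$ as its optimal value.

### 3.2 An algorithm with factor 3

**Theorem 3.2.** For a sample in general position, a randomized algorithm with an NP oracle finds in expected polynomial time an elemental fit $\hat\beta$ with
$$\Delta(\hat\beta)\le3\min_\beta\Delta(\beta),\qquad\text{equivalently}\qquad \mathrm{RD}(\hat\beta)\ge3\,\mathrm{RD}^*-n-p .$$

The factor arises as in the minimum distance method of Yatracos (1985). Bousquet, Kane and Moran (2019) studied its statistical optimality in density estimation. The elimination scheme follows an idea of Cai (2007).

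We use the theorem of Bellare, Goldreich and Petrank (2000). It states that, with an NP oracle, one can sample uniformly in expected polynomial time from a nonempty set of strings defined by a given circuit.

For an elemental fit $\theta$, let $\sigma_\theta$ be the lexicographically first zero-free sign vector attaining (2). It can be found with the oracle.

For distinct elemental fits $\beta,\theta$, let $\sigma(\beta,\theta)$ be $\operatorname{sgn}(r(\beta)-r(\theta))$ with its zeros replaced as follows. They become $+1$ if $\beta$ precedes $\theta$ lexicographically, and $-1$ otherwise. Because of the intercept, this is the sign vector of some $Wv$. Also $\sigma(\theta,\beta)=-\sigma(\beta,\theta)$.

Given an integer $A$, say that $\theta$ *eliminates* $\beta$ if
$$D(r(\beta),\sigma_\theta)<A,\qquad\text{or}\qquad \beta\ne\theta\ \text{ and }\ D(r(\beta),\sigma(\beta,\theta))<A .$$
Call $\theta$ *good* if $\mathrm{RD}(\theta)\ge3A-n-p$.

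**Pseudocode.** For $A=\lfloor(n+p)/2\rfloor,\dots,0$:

- Start with an empty list.
- While some elemental fit is not eliminated by any member of the list:
  1. Sample such a fit $\theta$ uniformly, and compute $\mathrm{RD}(\theta)$ and $\sigma_\theta$.
  2. If $\theta$ is good, output it and stop. Otherwise add it to the list.

**Proof of Theorem 3.2:** A fit of depth at least $A$ is never eliminated. So the algorithm cannot pass the value $A=\mathrm{RD}^*$, and any output has the stated depth.

A fit that is not good eliminates itself, because $3A-n-p\le A$. Now let $\beta\ne\theta$ be two fits that are not good. We claim that one eliminates the other.

Let $s$ count the indices where their residuals have strictly opposite signs, and let $z$ count their common zeros. Then
$$D(r(\beta),\sigma(\beta,\theta))+D(r(\theta),\sigma(\theta,\beta))=n-s+z ,$$
since an index contributes $0$ in the first case, $2$ in the second, and $1$ otherwise. If either term on the left is below $A$, the claim holds. Otherwise $s\le n+z-2A$. The fit $\beta$ has at most $p-z$ further zeros, so
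$$D(r(\beta),\sigma_\theta)\le \mathrm{RD}(\theta)+s+p-z<A .$$
This proves the claim.

Let $S$ be the current set of surviving fits. If at least half of them are good, the algorithm stops with probability at least $1/2$. Otherwise, at least $|S|^2/8$ ordered pairs $(\theta,\beta)$ in $S$ have $\theta$ not good and eliminating $\beta$.

Count a stop as reducing $|S|$ to zero. Each round then multiplies its expectation by at most $7/8$. Initially $|S|\le n^p$, so each value of $A$ takes $O(p\log n)$ rounds in expectation. ∎

Theorem 3.1(ii) follows. If $\mathrm{RD}^*\ge\alpha n$, the output has depth at least $(3\alpha-1)n-\sqrt n$. This exceeds $\alpha'n$ for large $n$, and bounded $n$ is handled by enumeration.

### 3.3 Subspaces with prescribed sign patterns

The next proposition is the main tool. It realizes any NP family of sign vectors, approximately, in a linear subspace. Linear combinations in that subspace gain almost no correlation with any target.

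**Proposition 3.1.** Fix $\varepsilon>0$. Suppose that a nondeterministic circuit accepts exactly the members of a family $\mathcal F\subseteq\{\pm1\}^I$. In polynomial time one can construct a set $J$, a rational basis of an $\varepsilon$-spread subspace $V\subseteq\mathbb R^{I\times J}$, and a zero-free vector in $V$, such that:

(a) for every $f\in\mathcal F$, some $u\in V$ has $d(u,f)\le\varepsilon$;

(b) for every $u\in V$ and $g\in[-1,1]^I$,
$$\langle\operatorname{sgn}u,g\rangle\le\max_{f\in\mathcal F\cup\{0\}}|\langle f,g\rangle|+\varepsilon .$$

The proof borrows three ideas.

- Linearizing quadratic equations and testing the result through sparsity is used by Bhattiprolu, Guruswami, Lee and Ren (2025).
- The analysis of short lists of local values is in the spirit of Barto and Kozik (2022).
- Turning an equation into two opposite sign tests comes from the hardness theory of halfspaces (Arora et al. (1997), Feldman et al. (2009), Guruswami and Raghavendra (2009)).

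**Proof:** We may assume that $\varepsilon$ is a power of $1/2$, and prove the statement with $4\varepsilon$ in place of $\varepsilon$.

*Step 1: quadratic equations.* Introduce a variable $\omega_l$ for each of the $m$ wires of the circuit. The equations $\omega_l^2=1$, the gate equations and the acceptance condition all have degree at most two. Their solution set $\Omega\subseteq\{\pm1\}^m$ projects onto $\mathcal F$ in the coordinates $i\in I$.

Consider linear functionals $L$ on the polynomials of degree at most two. Let $\|L\|$ be the largest absolute value of $L$ on a monomial. Call $L$ *admissible* if it vanishes on the defining equations. Write $\delta_\omega$ for evaluation at $\omega$, and put
$$\mathcal H=\{c\,\delta_\omega:c\in\mathbb R,\ \omega\in\Omega\}\cup\{0\}.$$

Take a prime $q$ with $2m<q\le4m$. For $a\in\mathcal A=\{1,\dots,2m\}$ define
$$h_a(\omega)=\sum_{l=1}^m(a^{l-1}\bmod q)\,\omega_l .$$
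Any $m$ of these forms are independent, because their determinant is a nonzero Vandermonde determinant modulo $q$. On $\Omega$ they take values in $\mathcal B=\{-mq,\dots,mq\}$.

Suppose that $L$ is admissible, and that for $m$ distinct values of $a$ there are $b_a\in\mathcal B$ with
$$L((h_a-b_a)\phi)=0\qquad\text{for all }\phi\in\{1,\omega_1,\dots,\omega_m\}.$$
Let $\omega^\circ$ solve the $m$ equations $h_a=b_a$. Then $L$ vanishes on every $(\omega_l-\omega_l^\circ)\phi$, so $L=L(1)\delta_{\omega^\circ}$. Admissibility gives $L\in\mathcal H$.

By Lemma 2.1 we can therefore compute $\Gamma\ge1$ such that every admissible $L$ satisfies
$$\operatorname{dist}(L,\mathcal H)\le\Gamma\max_{a,\phi}|L((h_a-b_a)\phi)|\tag{5}$$
for any choice of $m$ distinct values of $a$ and of $b_a\in\mathcal B$.

*Step 2: trees.* Put $\ell=2\varepsilon^{-3}$. A *tree* $T$ consists of one free real coordinate and of admissible functionals
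$$L_{\mathbf a,\mathbf b},\qquad \mathbf a\in\mathcal A^k,\quad \mathbf b\in\mathcal B^k,\quad 0\le k\le\ell .$$
For $k<\ell$ and all $a\in\mathcal A$ we require
$$L_{\mathbf a,\mathbf b}=\sum_{b\in\mathcal B}L_{\mathbf aa,\mathbf bb},\qquad L_{\mathbf aa,\mathbf bb}\big((h_a-b)\phi\big)=0\quad\text{for all }b,\phi.\tag{6}$$
The summands are the *$a$-children* of $L_{\mathbf a,\mathbf b}$. Trees form a linear subspace of $\mathbb R^G$, where $G$ is polynomial in $m$.

Each $\omega\in\Omega$ gives a tree $T_\omega$ of norm one. Put $L_{\mathbf a,\mathbf b}=\delta_\omega$ when $\mathbf b=(h_{a_1}(\omega),\dots,h_{a_k}(\omega))$, and set everything else to zero.

*Step 3: most nodes are pure or crowded.* Put $\lambda=1/(2mq|\mathcal B|\Gamma)$ and $\tau_k=\tau\lambda^k$, where $\tau>0$ is chosen in Step 4. Fix a tree. For $\mathbf a\in\mathcal A^k$ let
$$\mu(\mathbf a)=\#\{\mathbf b:\|L_{\mathbf a,\mathbf b}\|>\tau_k\}.$$
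Call $\mathbf a$ *crowded* if $\mu(\mathbf a)>\varepsilon^{-2}$. Call it *pure* if every $L_{\mathbf a,\mathbf b}$ is within $\tau_k$ of $\mathcal H$.

For every $a$, a functional of norm above $\tau_k$ has an $a$-child of norm above $\tau_{k+1}$. Hence $\mu(\mathbf aa)\ge\mu(\mathbf a)$.

Suppose that $L=L_{\mathbf a,\mathbf b}$ is farther than $\tau_k$ from $\mathcal H$. In particular $\|L\|>\tau_k$. If only one $a$-child, with label $b_a$, has norm above $\tau_{k+1}$, then (6) gives
$$|L((h_a-b_a)\phi)|\le2mq|\mathcal B|\tau_{k+1}=\tau_k/\Gamma .$$
By (5), this happens for fewer than $m$ values of $a$. Thus, at a node that is not pure, $\mu$ strictly increases for at least half of the choices of $a$.

Along any path, at most $\varepsilon^{-2}$ increases start at nodes that are neither pure nor crowded. On a uniformly random path, the expected number of such nodes with $k<\ell$ is therefore at most $2\varepsilon^{-2}$. Consequently, for uniform $k\in\{0,\dots,\ell-1\}$ and uniform $\mathbf a\in\mathcal A^k$,
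$$\Pr(\mathbf a\text{ is neither pure nor crowded})\le\varepsilon.\tag{7}$$

*Step 4: the subspace.* Put
$$N=|\mathcal B|^\ell,\qquad M=4N,\qquad Q=N(N+1)/\varepsilon,\qquad E=NM^{QN}.$$
For each $k$, number the strings $\mathbf b\in\mathcal B^k$ by distinct integers $[\mathbf b]\in\{1,\dots,N\}$. An index $j\in J$ records the following independent uniform choices:

- a level $k<\ell$ and a string in $\mathcal A^\ell$, whose prefix of length $k$ is called $\mathbf a$;
- a set $S\subseteq\{1,\dots,N\}$, from a polynomial-size family in which the elements are included pairwise independently with probability $\varepsilon$;
- an integer $z\in\{1,\dots,2G/\varepsilon\}$;
- a number $t\in\{M,\dots,M^Q\}$;
- a sign $\pm$.

Affine maps over a field of characteristic two supply the family of sets $S$.

Let $X\in\mathbb R^{2G}$ list the coordinates of $\nu T$, then those of $\Lambda L_{\mathbf a,\mathbf b}$ for $[\mathbf b]\in S$, and then zeros. Put $R=\sum_{l=1}^{2G}X_lz^l$.

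By Lemma 2.1 for the Vandermonde matrix, we can compute $\kappa,\kappa'>0$ with the following properties for every $X$. Always $|R|\le\kappa'\|X\|$, and $|R|\ge\kappa\|X\|$ for all but an $\varepsilon$ fraction of the $z$. Choose
$$\nu=\frac1{2\kappa'},\qquad \tau=\frac{\kappa\nu}{4E},\qquad \Lambda=\frac{2E}{\kappa\tau_\ell}.$$
Let $V$ be the image of the linear map $T\mapsto u$ given by
$$u_{i,j}=\sum_{\mathbf b\in\mathcal B^k}t^{[\mathbf b]}L_{\mathbf a,\mathbf b}(\omega_i)\ \pm\ R .\tag{8}$$
All index sets have polynomial size, and all coefficients have polynomial length. The free coordinate alone gives a zero-free vector.

*Step 5: verification.* Consider $T_\omega$. With probability $1-\varepsilon$, the only nonzero functional at $\mathbf a$ has its number outside $S$. Then $|R|\le1/2$, and (8) has sign $\omega_i$. This proves (a).

Now let $T$ be any tree with $\|T\|=1$. Except with probability $2\varepsilon$, the node $\mathbf a$ is pure or crowded and
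$$|R|\ge\kappa\|X\|\ge\kappa\nu .$$

Suppose that $\mathbf a$ is crowded. By Chebyshev's inequality, the set $S$ misses all functionals of norm above $\tau_k$ with probability at most $\varepsilon$. If it does not miss them, then $|R|\ge2E$, while the sum in (8) has absolute value at most $E$. So every entry has the sign of $\pm R$.

Suppose that $\mathbf a$ is pure. Replace each $L_{\mathbf a,\mathbf b}$ by a nearest member $c_{\mathbf b}\delta_{\omega^{\mathbf b}}$ of $\mathcal H$. This changes (8) by at most $E\tau\le|R|/4$. Since $R$ does not depend on $t$, Lemma 2.2 applies to the terms $|R|$ and $|c_{\mathbf b}|t^{[\mathbf b]}$. For all but an $\varepsilon$ fraction of the $t$, one term is at least four times the sum of the others.

That term determines every sign. If it is $|R|$, the signs are those of $\pm R$. Otherwise the sign vector lies in $\mathcal F\cup-\mathcal F$, and is the same for both choices of $\pm$.

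Thus, outside an event of probability at most $4\varepsilon$, no entry vanishes, and the average of the two sign vectors lies in $\mathcal F\cup-\mathcal F\cup\{0\}$. This proves (b) and the spread property. ∎

### 3.4 Hardness below factor 3

**Proof of Theorem 3.1(i):** Since $\alpha'>\max(0,3\alpha-1)$, there is a rational $\gamma\in(0,1/3)$ with
$$\frac{1-3\gamma}2<\alpha',\qquad \alpha<\frac{1-\gamma}2 .\tag{9}$$
Fix a small $\varepsilon=1/K$, where $K$ is an integer. Constants in $O(\varepsilon)$ are absolute. Given $\psi(x,\xi)$, we construct a sample such that
$$\frac{\mathrm{RD}^*}n\ \begin{cases}\ \ge(1-\gamma)/2-O(\varepsilon)&\text{if some }x\text{ is unrefuted},\\[2pt] \ \le(1-3\gamma)/2+O(\varepsilon)&\text{if every }x\text{ is refuted}.\end{cases}\tag{10}$$
By (9), this suffices.

We first specify only the response vector $y$ and the column space $\mathcal W$ of the design. The residual vectors are then the elements $r$ of $y+\mathcal W$. The depth of $r$, divided by $n$, is $\min_{w\in\mathcal W}d(r,w)$.

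*Step 1: two subspaces.* We use a Reed–Solomon code concatenated with the Hadamard code; see Sudan, Trevisan and Vadhan (2001). For fixed $\varepsilon$, this gives a polynomial-time map $x\mapsto c(x)\in\{\pm1\}^C$ with two properties.

- Distinct $x,x'$ satisfy $|\langle c(x),c(x')\rangle|\le\varepsilon$.
- Given $f\in\{\pm1\}^C$, one can list in polynomial time all $x$ with $|\langle f,c(x)\rangle|>\varepsilon$.

Both properties survive repetition of the code, since we can decode each copy separately.

After a suitable repetition, choose a set $I=H\sqcup C$ and a vector $\zeta\in\{\pm1\}^H$ with
$$|C|=2\gamma|I|,\qquad \sum_{i\in H}\zeta_i=\gamma|I| .$$
The vector $\zeta$ then has $(1-3\gamma)|I|/2$ negative entries.

Apply Proposition 3.1 to the family
$$\mathcal F_0=\{(-\zeta,c(x)):x\text{ arbitrary}\}$$
to obtain $U\subseteq\mathbb R^{I\times J_0}$. Next put
$$\mathcal F_1=\big\{f\in\{\pm1\}^{C\times J_0}:\text{every }x\text{ with }|\langle f,c(x)\rangle|>\varepsilon\text{ is refuted}\big\}.$$
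A nondeterministic circuit recognizes $\mathcal F_1$ by listing these $x$ and guessing a refutation of each. A second application gives $V\subseteq\mathbb R^{C\times J_0\times J_1}$.

Regard both spaces as spaces of vectors on $I\times J_0\times J_1$, extending the vectors of $V$ by zero. We call the two parts of this index set the *blocks* $H$ and $C$.

*Step 2: the sample.* Let $\kappa\le1$ satisfy (4) for $U$, and for $V$ on its block. Put $K'=K+K^2$ and $Q=K'(K'+1)/\varepsilon$, and take an integer $M>K'/\kappa$.

The observations form $Q$ *slices*, indexed by $t\in\{M,\dots,M^Q\}$. Each slice is a copy of $I\times J_0\times J_1$. The space $\mathcal W$ consists of the vectors whose slices are
$$\sum_{k=1}^{K}t^ku_k+\sum_{k=K+1}^{K'}t^kv_k,\qquad u_k\in U,\quad v_k\in V.\tag{11}$$
In every slice, the response equals $M^{Q+1}$ on $H$ and $1$ on $C$.

On each block, a residual vector $r$ is thus a polynomial in $t$ with vector coefficients. Its constant term is the response. The coefficients $v_k$ occur only on $C$.

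Give each $u_k$ and $v_k$ its norm as a weight, and give the constant term its value on the block. Lemma 2.2 then selects a *leading coefficient* for each block and slice. Let the *skeleton* $\hat r$ be equal to that coefficient on that block and slice.

Lemma 2.2(i), inequality (4) and the choice of $M$ and $Q$ give
$$d(r,\hat r)=O(\varepsilon).\tag{12}$$
In particular, every fit has $O(\varepsilon)n$ zero residuals. The same estimate holds for $w\in\mathcal W$ on any block where some coefficient has positive weight.

The slices led by a given degree are consecutive. We call them a *run*, allowing runs to be empty.

*Step 3: every $x$ is refuted.* In this case $\mathcal F_1$ contains all sign vectors. Let $r$ be any residual vector. We match its signs on the two blocks separately. The device of discarding a short run is the one behind the shallow moment-curve samples of RH99.

On $C$, the skeleton has $K^2+K+1$ runs. A leading coefficient that is not one of the $v_k$ is either the response or some $u_k$. It ignores the index in $J_1$ and has few zeros. By Proposition 3.1(a), we can replace it by a nonzero vector of $V$ with error $O(\varepsilon)$.

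Now absorb the $K+1$ shortest runs into their neighbours. This affects at most an $\varepsilon$ fraction of the slices, and leaves at most $K^2$ runs. By Lemma 2.2(ii), the resulting signs are those of the skeleton of a vector $v\in\mathcal W$ that uses only the second sum in (11). Hence $r_iv_i\le0$ for only $O(\varepsilon)n$ observations in $C$.

On $H$, the skeleton has $K+1$ runs. Where the response leads, replace it by a vector of $U$ within $\varepsilon$ of $(\zeta,-c(x))$, for any $x$. Such a vector exists by (a), since $U=-U$. This causes at most $\big((1-3\gamma)/2+\varepsilon\big)n$ disagreements.

Absorb the shortest run, and realize the remaining ones by a vector $u\in\mathcal W$ that uses only the first sum in (11).

For large $\rho$, the vector $u+\rho v$ equals $u$ on $H$, and has the sign of $v$ wherever $v\ne0$. Therefore
$$d(r,u+\rho v)\le(1-3\gamma)/2+O(\varepsilon).$$

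*Step 4: some $x^*$ is unrefuted.* Put $g=(\mathbf 1,c(x^*))$. Choose $u\in U$ with $\|u\|=1$ and $d(u,(-\zeta,c(x^*)))\le\varepsilon$. Let $r$ have slices $y+tu$.

The response determines the sign of $r$ on $H$. On $C$, the sign is that of $u$ wherever (4) holds. Hence $d(r,g)=O(\varepsilon)$.

Let $w\in\mathcal W$ be zero-free. It is nonzero on $H$, so some $u_k$ is nonzero and its skeleton $\hat w$ is defined on both blocks. Consider one slice of $\hat w$.

If some $u_k$ leads on $C$, then it also leads on $H$, and the slice equals $u_k$. For every $x$,
$$\big|\langle(-\zeta,c(x)),g\rangle\big|=\big|-\gamma+2\gamma\langle c(x),c(x^*)\rangle\big|\le\gamma+\varepsilon .$$
By Proposition 3.1(b), the signs of this slice have correlation at most $\gamma+2\varepsilon$ with $g$.

If some $v_k$ leads on $C$, we bound the two blocks separately. Since $x^*$ is unrefuted, every $f\in\mathcal F_1$ has $|\langle f,c(x^*)\rangle|\le\varepsilon$. So (b) for $V$ bounds the contribution of $C$ by $2\varepsilon$. Applying (b) to $U$ with target $(\mathbf 1,0)$ bounds the contribution of $H$ by $\gamma+\varepsilon$.

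Averaging over the slices gives $\langle\operatorname{sgn}\hat w,g\rangle\le\gamma+3\varepsilon$. By (1) and (12),
$$d(r,w)\ge(1-\gamma)/2-O(\varepsilon).$$
This proves (10).

*Step 5: general position and the intercept.* Let $p=\dim\mathcal W$. Repeat all observations equally often until $n\ge p^2$. Then replace $y_i$ by $y_i+\eta^i$, where $\eta>0$ is sufficiently small and has polynomial length.

A minimal linear dependence among the design rows has coefficients $\chi_i$ of polynomial length. The expression $\sum_i\chi_i(y_i+\eta^i)$ is a nonzero polynomial in $\eta$. By Cauchy's root bound, we can choose $\eta$ so that none of these expressions vanishes. Then no $p+1$ observations can be fitted exactly.

For small $\eta$ of polynomial length, the perturbation also has the following two properties. An infeasible system of weak sign conditions on the residuals stays infeasible, by Farkas' lemma and Cramer's rule. A feasible system of strict sign conditions stays feasible, because it has a solution of polynomial length.

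Hence each new residual vector agrees in sign with some old one on the nonzero entries of the latter. Conversely, each old residual vector has such a new partner. Old residual vectors have only $O(\varepsilon)n$ zeros, so (10) is preserved.

Finally, the zero-free vector of $U$ gives a zero-free vector of $\mathcal W$. Take it as the first column of the design, and divide each observation by its entry in that column. This creates the intercept and leaves (2) unchanged. ∎

**Proof of Theorem 3.1(iii):** Given a Boolean formula, let $I$ have one element. Let $\mathcal F=\{+1\}$ if the formula is satisfiable, and $\mathcal F=\emptyset$ otherwise. A nondeterministic circuit recognizes this family. Take $V$ from Proposition 3.1.

Use a single block, with response $y=\mathbf 1$ and slices $\sum_{k=1}^Kt^kv_k$, where $v_k\in V$. Choose the values of $t$ as in Step 2.

If the formula is satisfiable, replace the constant term by a vector of $V$ within $\varepsilon$ of $\mathbf 1$, and absorb the shortest run, as in Step 3. Every fit then has depth $O(\varepsilon)n$.

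If it is unsatisfiable, Proposition 3.1(b) and (1) show that the residual vector $y$ has depth at least $(1/2-O(\varepsilon))n$. Step 5 completes the reduction. ∎

## 4 Computation of the PRD median

For the unfitness (3), an NP oracle gives no constant factor unless the polynomial hierarchy collapses. The samples in this section need not be in general position.

**Theorem 4.1.** Fix a rational $c\ge1$. Given a sample with $\mathrm{MAD}(y)>0$ and a rational $\tau>0$, it is $\Sigma_2^p$-hard to distinguish $\min\mathrm{UF}\le\tau$ from $\min\mathrm{UF}>c\tau$. This holds whether Med in (3) is the regular, low or high median.

**Proof:** Write $F(\beta)=\mathrm{MAD}(y)\,\mathrm{UF}(\beta)$. Define the total *vote*
$$B(\theta,v)=\sum_i\operatorname{sgn}\big(r_i(\theta)\,\mathbf w_i'v\big).$$
For a unit vector $v$, the number $B(\beta+tv,v)$ counts the ratios in (3) above $t$, minus those below $t$. For $t>0$ this has two consequences, under each median convention.

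- If $B(\beta+tv,v)>0$ for some unit $v$, then $F(\beta)\ge t$.
- If $B(\beta+tv,v)<0$ for every unit $v$, then $F(\beta)\le t$.

We specify each observation by its hyperplane $\{h=0\}$ in parameter space, where $h$ is affine with linear part $\dot h$. Its vote is $-\operatorname{sgn}h(\theta)\operatorname{sgn}\dot h(v)$.

*Encoding the formula.* Let $\psi(x,\xi)$ have $x\in\{0,1\}^k$ and $\xi\in\{0,1\}^l$, with $k,l\ge1$. Call a point of $\mathbb R^{k+l}$ *forbidden* in either of two cases:

- some coordinate lies in $(-\infty,-0.1)$, $(0.1,0.9)$ or $(1.1,\infty)$;
- the sum of the literals of some clause lies in $(-\infty,1/2)$.

A point that is not forbidden rounds to a satisfying assignment.

Each of these conditions has the form $g\in(a,b)$ with $g$ affine. For each one, list the two functions $a-g$ and $g-b$, using the constant $-1$ for an infinite endpoint. Add the constant function $1$, and call the resulting list $f_1,\dots,f_q$.

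Each pair has sign sum at most $0$. The total $\sum_j\operatorname{sgn}f_j$ equals $1$ at satisfying assignments, and is negative at forbidden points.

*The sample.* Put $\delta=1/(5ck)$. Write $\theta=(s,\mathbf a,\mathbf b)\in\mathbb R\times\mathbb R^k\times\mathbb R^l$, and let
$$P=\{0\le a_i\le\delta,\quad 0\le b_j\le s,\quad s\le1\}.$$
For a direction $v=(v_s,v_a,v_b)$ with $v_s\ne0$, put
$$\pi(v)=\Big(\tfrac12\mathbf 1-\frac{v_a}{\delta v_s},\ \frac{v_b}{v_s}\Big).$$
Each $v_sf_j(\pi(v))$ extends to a nonzero linear form. For each such form, include one *light* hyperplane, on which the form equals a large positive constant.

For each defining inequality $h\ge0$ of $P$, include $q$ *heavy* pairs. A pair consists of $\{h=0\}$ and a hyperplane on which $h$ equals a large positive constant.

Take all these constants large enough to exceed the corresponding functions within distance one of $P$. In that region a heavy pair votes
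$$(1-\operatorname{sgn}h(\theta))\operatorname{sgn}\dot h(v).$$
The light votes have total absolute value at most $q$. When $v_s\ne0$, their total is $\operatorname{sgn}(v_s)\sum_j\operatorname{sgn}f_j(\pi(v))$.

*Some $x^*$ is unrefuted.* Let $\beta=(0,\delta x^*,0)$ and $\theta=\beta+2k\delta v$, where $|v|=1$. Since $\beta\in P$, no heavy pair votes positively at $\theta$. If $\theta\notin P$, then $B(\theta,v)\le-2q+q<0$.

If $\theta\in P$, then $v_s>0$, because the face $s=0$ has diameter $\delta\sqrt k<2k\delta$. Moreover $\pi(v)_i\ge1/2$ when $x_i^*=1$, and $\pi(v)_i\le1/2$ when $x_i^*=0$. So $\pi(v)$ is forbidden, since otherwise it would round to a refutation of $x^*$. Again $B(\theta,v)<0$.

Hence $F(\beta)\le2k\delta<1/(2c)$.

*Every $x$ is refuted.* We show that every $\beta=(s,\mathbf a,\mathbf b)$ has $F(\beta)\ge1/2$.

Suppose first that $\beta$ violates an inequality $h\ge0$. The face $P\cap\{h=0\}$ has diameter at least one, so it contains a point at distance at least $1/2$ from $\beta$. Move towards that point. Just before reaching it, no heavy pair votes negatively, and the pairs for $h$ contribute $2q$. The total vote is positive.

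Now let $\beta\in P$. Along an open segment in $P$, each $h$ is positive or identically zero, so the heavy votes vanish.

If $s\le1/2$, put $x_i=1$ exactly when $a_i\ge\delta/2$, and let $\xi$ refute $x$. Take $v=(1,\delta(\tfrac12\mathbf 1-x),\xi)$. The segment from $\beta$ to $\beta+v/2$ lies in $P$, and $\pi(v)=(x,\xi)$. The vote along it is positive.

If $s>1/2$, move towards $(0,\mathbf a,0)$. Here $v_s<0$, and $\pi(v)$ is forbidden because its first coordinate is $1/2$. The vote is again positive.

Both segments have length at least $1/2$, which proves the bound.

*Normalization.* Reflect the parameter space in the hyperplane orthogonal to $(1,R,\dots,R^{p-1})$, where $R$ is a large integer of polynomial length. This rational isometry makes the first coordinate of every normal vector nonzero. Dividing by that coordinate creates the intercept.

More than half of the hyperplanes were defined by freely chosen large constants. Choose these so that their responses differ from each other and from all remaining responses. Then $\mathrm{MAD}(y)>0$. Take $\tau=2k\delta/\mathrm{MAD}(y)$. ∎

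## 5 Concluding comments

Unless the polynomial hierarchy collapses, even an ideal routine for evaluating depth does not make either regression median easy to compute. For the deepest regression, the best constant factor for the deficit in randomized polynomial time with an NP oracle is then exactly $3$. Without the oracle, Theorem 3.1(iii) shows that even maximal depths near $n/2$ and near $0$ cannot be distinguished in polynomial time unless $\mathrm P=\mathrm{NP}$.

These are worst-case results in growing dimension. The hard designs contain repeated rows, and the degree of the polynomial reduction depends on $\varepsilon$. The results do not conflict with the good behaviour of the heuristics in Z20 on small simulated samples.

Two questions are not settled here. One is the boundary case $\alpha'=3\alpha-1$ of the gap problem. The other is the search problem of ABET00 at the depth of about $n/(p+1)$ that every sample attains.
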